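# Sharp Limits on the Stability Margin of Passive Controllers for a Flexible Satellite Tracking Many Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped flexible satellite model of Govindaraj, Humaloja and Paunonen for signals with frequencies $0,h,\dots,qh$. Fix $\alpha>0$ below the decay rate of the clamped panels. If passivity is not required, a controller of the minimal order $4q+2$ achieves the closed-loop stability margin $\alpha$. We prove that the least order of a passive controller with this margin is $4q+2+(4\alpha/(\pi h)+o(1))\log q$ as $q\to\infty$. For passive controllers made of undamped oscillators and a scalar feedthrough, with a fixed number $n$ of additional frequencies, the best margin is asymptotic to $(n+1)\pi h/\log q$. The two-parameter passive controller originally proposed for the model has margin $O(q^{-1/2})$.

## 1. Introduction

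We ask how fast a passive controller can make a flexible satellite follow a periodic signal. The satellite is that of Govindaraj, Humaloja and Paunonen [3]. It consists of a rigid hub and two damped Euler–Bernoulli panels:

$$
\begin{gathered}
\rho a\,\ddot w_l+EI\,w_l''''+\gamma\dot w_l=b_{d1}w_{d1},\qquad -1<\xi<0,\\
\rho a\,\ddot w_r+EI\,w_r''''+\gamma\dot w_r=b_{d2}w_{d2},\qquad 0<\xi<1,\\
m\ddot w_c=EI\,(w_l'''-w_r''')(0,t)+u_1+w_{d3},\\
I_m\ddot\theta_c=EI\,(w_r''-w_l'')(0,t)+u_2+w_{d4},\\
w_l''(-1,t)=w_l'''(-1,t)=w_r''(1,t)=w_r'''(1,t)=0,\\
\dot w_l(0,t)=\dot w_r(0,t)=\dot w_c,\qquad \dot w_l'(0,t)=\dot w_r'(0,t)=\dot\theta_c .
\end{gathered}\tag{1.1}
$$

The constants $\rho a,EI,\gamma,m,I_m$ are positive, $b_{d1},b_{d2}$ are square integrable, and the output is $y=(\dot w_c,\dot\theta_c)^T$. The reference $y_{ref}$ and the disturbance $w_d$ are trigonometric polynomials with frequencies $0,h,\dots,qh$, where $h>0$ is fixed. The aim is to drive $e=y-y_{ref}$ to zero with a large *stability margin*, that is, a large exponential decay rate of the closed-loop semigroup.

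Two controllers are proposed in [3]. One is infinite-dimensional and observer based, and its margin need not deteriorate with $q$ [3, Sec. 4.2]. The other is passive, has the minimal order $4q+2$, and has the transfer function

$$
c_2+\frac1s+c_1^2\sum_{k=1}^q\frac{s}{s^2+k^2h^2},\qquad c_1,c_2>0,\tag{1.2}
$$

in each channel. The margins are tuned numerically in [3], and the two controllers perform comparably in an example with three nonzero frequencies. We determine how far the passive design can be improved when $q$ is large.

Our first contribution concerns all finite-dimensional passive controllers. Let $\beta$ be the decay rate of the clamped panels, and let $N(q,\alpha)$ be the least order of a passive regulating controller with margin at least $\alpha$. We prove that for every fixed $\alpha\in(0,\beta)$,

$$
N(q,\alpha)=4q+2+\Big(\frac{4\alpha}{\pi h}+o(1)\Big)\log q,\qquad q\to\infty.\tag{1.3}
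$$

The logarithm is due to passivity, since order $4q+2$ suffices without it. If the panels are not overdamped, as in the example of [3], then no finite-dimensional controller has a margin above $\beta$.

Our second contribution concerns controllers with the structure used in [3]: undamped oscillators, collocated gains and a scalar feedthrough. We allow arbitrary matrix gains and $4n$ additional states, which is room for $n$ additional frequencies. For every fixed $n\ge0$, the supremum $\alpha_n(q)$ of the margins satisfies

$$
\alpha_n(q)=\frac{(n+1)\pi h+o(1)}{\log q},\qquad q\to\infty.\tag{1.4}
$$

In contrast, (1.2) has margin $O(q^{-1/2})$, uniformly in $c_1$ and $c_2$. The leading constants in (1.3) and (1.4) do not depend on the physical parameters.

Passive internal model controllers for well-posed systems were introduced by Rebarber and Weiss [8] and developed by Paunonen [7] and by Li, Zhou and Weiss [6]. These works prove stability and regulation, but do not determine the best exponential margin. The obstruction to exponential stabilization of a strictly proper plant with an internal model of all harmonics is classical in repetitive control [5]. For the related problem of estimating harmonics, Hackl and Landerer [4] overcome the limited speed of standard resonator banks by adding gains that permit pole placement.

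The closest mathematical results that we know come from function theory. Baranov observed that a meromorphic inner function with level set $\mathbb N$ cannot have a bounded derivative. Rupam [9] reports this example and shows that long clusters followed by long gaps force zeros towards the axis. She also observes that a one-sided lattice requires logarithmically many points on the other side [9, Prop. 2 and Obs. 1]. Our lower bounds use the same mechanism, namely the accumulation of tails of Poisson kernels. The setting of [9] corresponds to a scalar lossless controller and a static plant, and the cited results give no sharp constants. Here the controller may be matrix valued and dissipative. Moreover, the plant has on the order of $\sqrt q$ resonances between $qh$ and $2qh$, and we must show that they cannot replace additional controller states.

Section 2 describes the closed-loop spectrum. Section 3 proves the limitations, and Section 4 constructs controllers that attain (1.3) and (1.4). Section 5 concludes.

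### 1.1. Notation

For a matrix $H$ we write $\operatorname{Re}H=(H+H^*)/2$, and scalars stand for multiples of the identity. Kernel and range are denoted by $\mathcal N$ and $\mathcal R$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the satellite, on $h$, and on parameters declared fixed. They do not depend on $q$ or on the controller.

Rescaling time by $h$ preserves the form of (1.1) and the controller classes below. **We therefore take $h=1$ in all lemmas and proofs.**

## 2. Abstract Formulation of the Closed-Loop System

By [3, Sec. 2 and Thm. 3.1], the model has the form $\dot x=Ax+Bu+B_dw_d$, $y=Cx$ on the energy space of velocities and curvatures. The operators $B,B_d,C$ are bounded, and $A$ generates an exponentially stable semigroup. We complexify spaces when needed.

### 2.1. The Controllers

A controller of order $N$ is a system with real matrices

$$
\dot z=\mathcal G_1z+\mathcal G_2e,\qquad u=Kz-\kappa e,\qquad z(t)\in\mathbb R^N .
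$$

Its transfer function from $-e$ to $u$ and the closed-loop generator are

$$
G(s)=\kappa-K(s-\mathcal G_1)^{-1}\mathcal G_2,\qquad 
A_e=\begin{bmatrix}A-B\kappa C&BK\\ \mathcal G_2C&\mathcal G_1\end{bmatrix}.
$$

The *margin* is the negative of the growth bound of the semigroup generated by $A_e$.

**Definition 2.1.** The controller is called

- a *$q$-regulator* if its margin is positive and $e(t)\to0$ for all initial states and all signals with frequencies $0,h,\dots,qh$;
- *passive* if $\operatorname{Re}\langle\mathcal G_1z+\mathcal G_2e,z\rangle\le\operatorname{Re}\langle\kappa e-Kz,e\rangle$ for all $z,e$, with some inner product on its state space;
- *resonant* if $\mathcal G_1^*=-\mathcal G_1$, $K=-\mathcal G_2^*$ and $\kappa=c$ for a scalar $c>0$.

Resonant controllers are passive, and (1.2) is resonant. The number $\alpha_n(q)$ is the supremum of the margins of resonant $q$-regulators of order at most $4q+2+4n$.

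For a passive controller, taking $e=0$ shows that $\mathcal G_1$ is dissipative. Taking $z=(s-\mathcal G_1)^{-1}\mathcal G_2e$ shows that $\operatorname{Re}G(s)\ge0$ for $\operatorname{Re}s>0$.

We use the internal model principle [2] in the following standard form.

**Lemma 2.2.** *A controller with positive margin is a $q$-regulator if and only if $\dim\mathcal N(ik-\mathcal G_1)\ge2$ for all integers $|k|\le q$.*

*Proof.* Signals proportional to $e^{ikt}$ produce a steady state $e^{ikt}(x,z)$ with error $e^{ikt}e_0$, where $(ik-\mathcal G_1)z=\mathcal G_2e_0$. For a regulator, $e_0=0$. Taking $w_d=0$, we see that $C(ik-A)^{-1}BK$ maps $\mathcal N(ik-\mathcal G_1)$ onto $\mathbb C^2$.

Conversely, surjectivity of $ik-A_e$ gives $\mathcal R(ik-\mathcal G_1)+\mathcal R(\mathcal G_2)=\mathbb C^N$. Under the dimension condition this sum is direct and $\mathcal G_2$ is injective. Hence $e_0=0$. ∎

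The converse argument also applies to perturbed plants for which the loop remains exponentially stable. Thus the regulators constructed below are robust in the sense of [3].

### 2.2. The Panels

Let $\mu_j=(j-\frac12)\pi+O(e^{-\pi j})$, $j\ge1$, be the positive roots of $1+\cosh\mu\cos\mu=0$. Put

$$
c_b=\sqrt{\frac{EI}{\rho a}},\qquad \Omega_j=c_b\mu_j^2,\qquad \delta=\frac{\gamma}{2\rho a},\qquad \beta=\delta-\operatorname{Re}\sqrt{\delta^2-\Omega_1^2}.
$$

The eigenvalues of a clamped panel are the roots of $s^2+2\delta s+\Omega_j^2$, and their largest real part is $-\beta$. In the example of [3], $\beta=\delta=2.5$.

Let $\eta(\omega)=1+\min_j\big||\omega|-\Omega_j\big|$. The gaps between the $\Omega_j$ near $\omega\ge1$ have length $\asymp\sqrt\omega$, and

$$
\sum_j\frac1{(1+|\omega-\Omega_j|)^2}\lesssim\frac1{\eta(\omega)^2},\qquad 
\sum_j\frac1{1+|\omega-\Omega_j|}\lesssim1,\qquad\omega\ge0.\tag{2.1}
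$$

As in [3], let $P_b$ be the transfer function from the hub velocities to the total force and moment applied to the panels.

On the right panel, the velocity solves $\rho a\,s(s+2\delta)v+EIv''''=0$, and the force and moment equal $\rho a(s+2\delta)\int_0^1(1,\xi)^Tv\,d\xi$. Expanding in the orthonormal cantilever modes $\phi_j$ and adding the reflected panel gives

$$
P_b(s)=\sum_j\frac{\Omega_j^2(s+2\delta)}{s^2+2\delta s+\Omega_j^2}\,M_j,\qquad 
M_j=2\rho a\operatorname{diag}\big(\langle1,\phi_j\rangle^2,\langle\xi,\phi_j\rangle^2\big).\tag{2.2}
$$

Here $\sum_jM_j$ is positive definite. Also $\|M_j\|\lesssim\Omega_j^{-1}$, because $\langle1,\phi_j\rangle=-\mu_j^{-4}\phi_j'''(0)$ and $\langle\xi,\phi_j\rangle=\mu_j^{-4}\phi_j''(0)$.

With $c_b^2\mu^4=-s(s+2\delta)$, the formula in the proof of [3, Lem. 3.5] simplifies to

$$
P_b(s)=\frac{2\rho a(s+2\delta)}{1+\cosh\mu\cos\mu}
\operatorname{diag}\Big(\frac{\cosh\mu\sin\mu+\sinh\mu\cos\mu}{\mu},\ \frac{\cosh\mu\sin\mu-\sinh\mu\cos\mu}{\mu^3}\Big).\tag{2.3}
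$$

**Lemma 2.3.** *The following estimates hold.*

1. *$\|P_b(x+i\omega)\|\lesssim(1+|\omega|)/\eta(\omega)$ for $-\beta/2\le x\le0$.*
2. *$0<\operatorname{Re}P_b(i\omega)\lesssim(1+|\omega|)/\eta(\omega)^2$.*
3. *$\operatorname{Re}P_b(s)\ge0$ for $\operatorname{Re}s\ge0$. For each fixed $\alpha<\beta$, $\operatorname{Re}P_b(s)$ is bounded below on $\operatorname{Re}s\ge-\alpha$.*
4. *$\|P_b(\pm x)\|\lesssim\sqrt x$ for large real $x$.*

*Proof.* For (1), it suffices to consider large positive $\omega$. Choose $\mu$ near the positive axis, so that $c_b\mu^2=\omega-i(x+\delta)+O(1/\omega)$. Since $x+\delta\ge\delta/2$, the distance from $\mu$ to $(\mathbb Z+\frac12)\pi$ is $\gtrsim\eta(\omega)/\sqrt\omega$. The same lower bound holds for $|\cos\mu|$. As $\operatorname{Im}\mu$ is bounded and $|\cosh\mu|$ grows exponentially in $\sqrt\omega$, (2.3) gives $\|P_b\|\lesssim\sqrt\omega/|\cos\mu|$.

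For (2), formula (2.2) gives

$$
\operatorname{Re}P_b(i\omega)=\sum_j\frac{2\delta\Omega_j^4M_j}{(\Omega_j^2-\omega^2)^2+4\delta^2\omega^2}.
$$

For $\omega\ge1$, apply (2.1) to the terms with $\Omega_j\le2\omega$. The other terms sum to $O(1)$, and $\eta(\omega)^2\lesssim\omega$.

The first part of (3) holds termwise in (2.2). For the second, put $\zeta=s+\delta$, $\varpi^2=\Omega_j^2-\delta^2$ and $t=|\zeta^2+\varpi^2|^{-1}$. If $\Omega_j\ge2\delta$, then

$$
\operatorname{Re}\frac{\zeta+\delta}{\zeta^2+\varpi^2}\ge(\delta-\alpha)\varpi^2t^2-\delta t\ge-\frac{\delta^2}{4(\delta-\alpha)\varpi^2}.
$$

These bounds are summable after multiplication by $\Omega_j^2M_j$. The finitely many remaining terms are bounded on $\operatorname{Re}s\ge-\alpha$.

Finally, (4) follows from $\sum_jx\Omega_j/(x^2+\Omega_j^2)\lesssim\sqrt x$. ∎

### 2.3. The Closed-Loop Spectrum

Let $M=\operatorname{diag}(m,I_m)$ and define

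$$
F_0(s)=Ms+G(s),\qquad F(s)=F_0(s)+P_b(s),
$$

$$
\chi(s)=\prod_j\Big(1+\frac{s^2+2\delta s}{\Omega_j^2}\Big)^2,\qquad 
\Delta(s)=\chi(s)\det(s-\mathcal G_1)\det F(s).
$$

**Lemma 2.4.** *The function $\Delta$ is entire of order at most $1/2$. The margin never exceeds $\delta$. For $0<\alpha\le\beta$, the margin is at least $\alpha$ if and only if $\Delta$ has no zeros in $\operatorname{Re}s>-\alpha$.*

*Proof.* We have

$$
\det(s-\mathcal G_1)\det F(s)=\det\begin{bmatrix}Ms+P_b(s)+\kappa&-K\\-\mathcal G_2&s-\mathcal G_1\end{bmatrix}.
$$

Multiply each of the first two rows by $\prod_j(1+(s^2+2\delta s)/\Omega_j^2)$. By (2.2) and $\Omega_j\asymp j^2$, all entries become entire of order at most $1/2$.

For $\operatorname{Re}s>-\beta$, the hub velocities determine the panel components of an eigenvector of $A_e$. Eliminating these components leaves the displayed matrix. Hence the zeros of $\Delta$ in this half-plane are exactly the eigenvalues of $A_e$ there.

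Now add damping of rate $2\delta$ to the two hub velocities. This is a rank two change of $A$. In terms of velocities and curvatures, the new generator is $\begin{bmatrix}-2\delta&-\mathcal D^*\\\mathcal D&0\end{bmatrix}$, where $\mathcal Dv=v''$, and it has compact resolvent. Up to a finite-dimensional summand, it is an orthogonal sum of blocks $\begin{bmatrix}-2\delta&-\sigma_j\\\sigma_j&0\end{bmatrix}$ with $\sigma_j\to\infty$. For large $j$ these blocks are uniformly diagonalizable, and their eigenvalues have real part $-\delta$. Its essential growth bound is therefore $-\delta$.

Compact perturbations preserve the essential growth bound. The growth bound is the maximum of the essential growth bound and the spectral bound [1, Cor. IV.2.11 and Prop. IV.2.12]. Applying these facts to $A_e$, which has compact resolvent, completes the proof. ∎

## 3. Limits on the Stability Margin of Passive Controllers

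**Theorem 3.1.**

**(a)** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $h$ and the satellite, such that every passive $q$-regulator with margin at least $\alpha\in(0,\beta]$ has order*

$$
N\ge4q+2+(1-\varepsilon)\frac{4\alpha}{\pi h}\log q-C_\varepsilon .
$$

**(b)** *For every fixed $n\ge0$, $\ \limsup_{q\to\infty}\alpha_n(q)\log q\le(n+1)\pi h$.*

**(c)** *The margin of (1.2) is $O(q^{-1/2})$, uniformly in $c_1,c_2>0$.*

In the proof we replace each closed-loop eigenvalue by its Poisson kernel on the imaginary axis. Passivity and the internal model force the resulting measure to have average density at least about two on $[-q,q]$. A margin $\alpha$ then forces a mass of about $(2\alpha/\pi)\log q$ beyond $q$. We show that, to leading order, additional controller states must account for this mass.

Throughout the section, the controller is a passive $q$-regulator of order $4q+2+r$ with margin at least $\alpha\in(0,\beta]$. By Lemma 2.2, $r\ge0$.

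Let $p_y(t)=y/(\pi(t^2+y^2))$, and interpret $p_0$ as the unit mass at zero. To an entire function $f$ of order less than one with no zeros in $\operatorname{Re}s>0$, associate the measure

$$
\sum_{f(\lambda)=0}p_{|\operatorname{Re}\lambda|}(\omega-\operatorname{Im}\lambda)\,d\omega ,
$$

counting multiplicities. Hadamard's theorem gives $f'/f=\sum(s-\lambda)^{-1}$. Thus, if the endpoints of an interval $J$ carry no mass, $\pi$ times its measure is the limit as $x\downarrow0$ of the increment of $\arg f$ along $x+iJ$.

Denote by $\nu,\nu_0,\nu_c,\nu_b$ the measures of

$$
\Delta,\qquad\det(s-\mathcal G_1)\det F_0(s),\qquad\det(s-\mathcal G_1),\qquad\chi,
$$

respectively. The second function is a polynomial. It has no zeros in $\operatorname{Re}s>0$, because $\operatorname{Re}F_0>0$ there.

For an invertible $2\times2$ matrix $H$ with $\operatorname{Re}H\ge0$, let $\operatorname{Arg}H\in[-\pi,\pi]$ be the sum of the principal arguments of its eigenvalues. This is a continuous choice of $\arg\det H$. Therefore, for $J=(\omega',\omega'')$,

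$$
\begin{aligned}
\nu(J)&=\nu_c(J)+\nu_b(J)+\tfrac1\pi\big[\operatorname{Arg}F(i\omega)\big]_{\omega'}^{\omega''},\\
\nu_0(J)&=\nu_c(J)+\tfrac1\pi\big[\operatorname{Arg}F_0(i\omega)\big]_{\omega'}^{\omega''}.
\end{aligned}\tag{3.1}
$$

The endpoints must avoid the finitely many $\omega$ for which $i\omega-\mathcal G_1$ or $F_0(i\omega)$ is singular. We move them slightly whenever necessary. Put

$$
\psi(\omega)=\operatorname{Arg}F(i\omega)-\operatorname{Arg}F_0(i\omega).
$$

**Lemma 3.2.** *Let $S\subset[q+1,2q]$ be a finite union of open intervals with disjoint closures. Then*

$$
\frac{2\alpha}\pi\Big(\int_S\frac{d\omega}{\omega-q}-O(1)\Big)\le\frac r2+2+O\Big(\int_S\frac{d\omega}{\eta(\omega)^2}\Big)+\frac1\pi\sum_{\omega\in\partial S}|\psi(\omega)| .\tag{3.2}
$$

*The constants do not depend on $S$ or $\alpha$.*

*Proof.* The measure $\nu_c$ is symmetric and has total mass $4q+2+r$. By Lemma 2.2, it has mass at least two at each integer in $[-q,q]$. Hence (3.1) gives

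$$
\nu_0((q,\infty))\le\frac r2+2,\qquad \nu([q-t,q])\ge2t-2\quad(0\le t\le2q).\tag{3.3}
$$

By (2.1), the density of $\nu_b$ is $O(\eta^{-2})$. Subtracting the identities in (3.1), we find that $\nu(S)$ is at most the right side of (3.2).

For $y\ge\alpha$ and $v>0$ we have the Harnack inequality

$$
p_y\ge\frac{y}{y+v}\,p_{y+v}\ge\frac{\alpha}{\alpha+v}\,p_v*p_y .
$$

By Lemma 2.4, the density $\nu'$ of $\nu$ therefore satisfies $\nu'\ge\frac{\alpha}{\alpha+v}\,p_v*\nu$.

Let $1\le d\le q$. Since $t\mapsto p_v(d+t)$ is positive and decreasing on $[0,2q]$, (3.3) gives

$$
(p_v*\nu)(q+d)\ge2\int_1^{2q}p_v(d+t)\,dt=\frac2\pi\Big(\arctan\frac v{d+1}-\arctan\frac v{d+2q}\Big).
$$

Choosing $v=\sqrt d$, we obtain

$$
\nu'(q+d)\ge\frac{2\alpha}\pi\Big(\frac1d-\frac{\beta+2}{d^{3/2}}-\frac1q\Big).
$$

Integration over $S$ proves the claim. ∎

The next lemma bounds the influence of the panels uniformly over all passive controllers. Its proof uses the idea of spectral averaging; see [10].

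**Lemma 3.3.** *Fix $\varepsilon>0$ and let $S_\varepsilon=\{\omega\in[q,2q]:\eta(\omega)\ge\varepsilon\sqrt q\}$. Then $\int_{S_\varepsilon}|\psi|\lesssim\sqrt q$.*

*Proof.* Write $P_b(i\omega)=R+iY$ with $R,Y$ real and diagonal. By Lemma 2.3, on $S_\varepsilon$ we have $0<R\lesssim1$ and $\|Y\|\le y_0$, where $y_0\asymp\sqrt q$ does not depend on $\omega$. For $\operatorname{Re}s>0$ define the harmonic functions

$$
U(s)=\operatorname{Arg}(F_0(s)+iy_0)-\operatorname{Arg}(F_0(s)-iy_0),\qquad V(s)=\operatorname{tr}\operatorname{Re}\big(F(s)^{-1}\big).
$$

If $\operatorname{Re}H>0$, then $\operatorname{Arg}(H+iY)$ is nondecreasing in the Hermitian matrix $Y$. Indeed, its derivative in a direction $Y_1\ge0$ is $\operatorname{tr}\big(Y_1\operatorname{Re}((H+iY)^{-1})\big)\ge0$. Thus $U\ge0$, and clearly $V\ge0$.

By Lemma 2.3(4), $F(x)/x\to M$ as $x\to+\infty$, so $xV(x)\to\operatorname{tr}M^{-1}$. Similarly, $xU(x)\to2y_0\operatorname{tr}M^{-1}$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. Hence

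$$
\int_{\mathbb R}U(i\omega)\,d\omega\le2\pi y_0\operatorname{tr}M^{-1},\qquad \int_{\mathbb R}V(i\omega)\,d\omega\le\pi\operatorname{tr}M^{-1}.\tag{3.4}
$$

We claim that almost everywhere on $S_\varepsilon$,

$$
|\psi|\le4\pi\|RF^{-1}\|+U .\tag{3.5}
$$

If $\|RF^{-1}\|\ge1/2$, this follows from $|\psi|\le2\pi$. Otherwise $F-tR$ is invertible with nonnegative real part for $0\le t\le1$, and

$$
|\operatorname{Arg}F-\operatorname{Arg}(F-R)|\le2\arcsin\|RF^{-1}\|.
$$

Moreover, $F-R=F_0+iY$. Apply the monotonicity above to $H=F_0+x$ and let $x\downarrow0$. This places both $\operatorname{Arg}(F_0+iY)$ and $\operatorname{Arg}F_0$ between $\operatorname{Arg}(F_0-iy_0)$ and $\operatorname{Arg}(F_0+iy_0)$, which proves (3.5).

Since $R\le\operatorname{Re}F$,

$$
\|RF^{-1}\|^2\le\|R\|\operatorname{tr}\big((F^{-1})^*(\operatorname{Re}F)F^{-1}\big)\lesssim V .
$$

Now (3.4), (3.5) and the Cauchy–Schwarz inequality prove the lemma. ∎

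For resonant controllers we also need to know that a good margin requires a large feedthrough.

**Lemma 3.4.** *If the controller is resonant with $\kappa=c$, then $\alpha q\lesssim c+\sqrt q$.*

*Proof.* Put $\tau=(c+\sqrt q)/q$. Since $\alpha\le\beta$, we may assume that $\tau$ is small, and hence that $q$ is large. The resonant structure gives $|\det(-q-\mathcal G_1)|=|\det(q-\mathcal G_1)|$ and

$$
F(-q)=-F(q)^*+2c+P_b(q)+P_b(-q).
$$

As $\operatorname{Re}F(q)\ge qM$, Lemma 2.3(4) yields $|\det F(-q)/\det F(q)|=1+O(\tau)$. Also,

$$
\frac{\chi(-q)}{\chi(q)}=\prod_j\Big(1-\frac{4\delta q}{q^2+2\delta q+\Omega_j^2}\Big)^2=1+O(q^{-1/2}).
$$

Thus $\log|\Delta(q)/\Delta(-q)|\lesssim\tau$. On the other hand, summing over the zeros of $\Delta$,

$$
\log\Big|\frac{\Delta(q)}{\Delta(-q)}\Big|
=-\frac12\sum_\lambda\log\Big(1-\frac{4q|\operatorname{Re}\lambda|}{|q-\lambda|^2}\Big)
\ge\sum_\lambda\frac{2q|\operatorname{Re}\lambda|}{|q-\lambda|^2}
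\ge\frac{2\pi q\alpha}{q+\alpha}(p_q*\nu)(0).
$$

The last expression is $\gtrsim\alpha$, because $\nu([-q,q])\ge4q-2$ by (3.3). ∎

*Proof of Theorem 3.1.* **(a)** Fix $\varepsilon\in(0,1/8)$. Since $r\ge0$, we may assume that $q$ is large. There are $O(\sqrt q)$ gaps $(\Omega_j,\Omega_{j+1})$ contained in $[q+\sqrt q,2q]$, and their lengths satisfy $\ell_j\asymp\sqrt q$. In each gap choose

$$
\omega_j'\in\Omega_j+[\varepsilon\ell_j,2\varepsilon\ell_j],\qquad 
\omega_j''\in\Omega_{j+1}-[\varepsilon\ell_j,2\varepsilon\ell_j],
$$

so that $|\psi|$ at each point is at most its mean over the indicated interval. By Lemma 3.3, the sum of these values is bounded by a constant depending on $\varepsilon$. The same holds for the integral of $\eta^{-2}$ over $\bigcup_j(\omega_j',\omega_j'')$.

Let $S$ consist of these intervals and the interval from $q+1$ to the beginning of the first gap. The latter has length $O(\sqrt q)$ and adds $O(1)$ to the right side of (3.2).

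On each gap, $1/(\omega-q)$ varies by a bounded factor. Hence, with $C_0$ independent of $\varepsilon$,

$$
\int_S\frac{d\omega}{\omega-q}\ge(1-C_0\varepsilon)\log q-O(1).
$$

Lemma 3.2 now gives $r\ge(1-C_0\varepsilon)(4\alpha/\pi)\log q-C_\varepsilon$. Renaming $\varepsilon$ proves (a).

**(b)** Let the controller be resonant with $r\le4n$, and let $\alpha$ be the smaller of its margin and $\beta$. We may assume that $\alpha\ge1/\log q$. For large $q$, Lemma 3.4 gives $c\gtrsim q/\log q$.

On the imaginary axis, $\operatorname{Re}(F_0+tP_b)\ge c$ for $0\le t\le1$. Differentiating $\operatorname{Arg}(F_0+tP_b)$ in $t$, we get

$$
|\psi(\omega)|\le\frac{2\|P_b(i\omega)\|}{c}\lesssim\frac{\log q}{\eta(\omega)},\qquad q\le\omega\le2q .
$$

Fix $\varepsilon\in(0,1/4)$. Obtain $S$ from $(q+q^\varepsilon,q+q^{1-\varepsilon})$ by removing a closed interval centred at each $\Omega_j$. Its radius is $q^{\varepsilon/2}$ if $|\Omega_j-q|\le\sqrt q$, and $q^{(1-\varepsilon)/2}$ otherwise.

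Only $O(1)$ intervals of the first kind and $O(q^{1/2-\varepsilon})$ of the second kind are involved. The last two terms in (3.2) are therefore $O(q^{-\varepsilon/2}\log q)$. The integral of $1/(\omega-q)$ over the removed set satisfies the same bound. Consequently,

$$
\frac{2\alpha}\pi\big((1-2\varepsilon)\log q-O(1)\big)\le2n+2+o(1).
$$

For large $q$ this forces $\alpha<\beta$, so $\alpha$ is the margin. Letting $q\to\infty$ and then $\varepsilon\to0$ proves (b).

**(c)** Suppose the margin of (1.2) is positive, and let $\alpha$ be the minimum of this margin, $\beta/2$ and $1/2$. By Lemma 2.4, the function

$$
f(s)=sF_{11}(s)=1+c_2s+c_1^2s^2\sum_{k=1}^q\frac1{s^2+k^2}+s\big(ms+(P_b)_{11}(s)\big)
$$

is analytic and has no zeros in $|s|<\alpha$.

We claim that $c_2\alpha\lesssim1$. Otherwise take a sequence of such controllers with $c_2\alpha\to\infty$. The functions $f(\alpha\zeta)/\max\{c_2\alpha,c_1^2\alpha^2\}$ are uniformly bounded and have no zeros in $|\zeta|<1$. Their values at zero tend to zero, while their first and second derivatives at zero cannot both tend to zero along any subsequence. A subsequential limit contradicts Hurwitz's theorem.

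Lemma 3.4 now gives $\alpha q\lesssim\alpha^{-1}+\sqrt q$, so $\alpha\lesssim q^{-1/2}$. For large $q$, $\alpha$ must equal the margin. For the remaining $q$, the margin is at most $\delta$. ∎

## 4. Asymptotically Optimal Controllers for the Satellite Model

We construct diagonal transfer functions $G$ with entries of the form

$$
c+\sum_k\frac{b_k}{s-it_k},\qquad c>0,\quad b_{-k}=b_k>0,\quad t_{-k}=-t_k .\tag{4.1}
$$

The feedthrough $c$ and the distinct frequencies $t_k$ are common to both entries. Such a function has a real resonant realization whose order is twice the number of poles. In each channel, use an integrator with gain $\sqrt{b_0}$ and an oscillator with gain $\sqrt{2b_k}$ for each $t_k>0$.

The residues of $G$ are invertible, so $\Delta(it_k)\ne0$. By Lemmas 2.2 and 2.4, the controller is a $q$-regulator with margin at least $\alpha\in(0,\beta]$ provided that the $t_k$ include $-q,\dots,q$ and the diagonal entries of $F$ have no zeros in $\operatorname{Re}s>-\alpha$.

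### 4.1. Controllers with a Prescribed Margin

**Theorem 4.1.** *Fix $\alpha\in(0,\beta)$.*

**(a)** *For every $q$ there is a $q$-regulator of order $4q+2$, not necessarily passive, with margin at least $\alpha$.*

**(b)** *For every fixed $\hat\alpha>\alpha$ there are resonant $q$-regulators with margin at least $\alpha$ and order $4q+\frac{4\hat\alpha}{\pi h}\log q+O(1)$. Consequently (1.3) holds.*

A high gain argument reduces the theorem to a problem about rational functions.

**Lemma 4.2.** *Let $0<\alpha<\beta$. Let $g$ be a real rational function with $g(\infty)=1$, with only simple imaginary poles, and with no zeros in $\operatorname{Re}s\ge-\alpha$. For large $\Lambda$, a minimal realization of $G=\Lambda\operatorname{diag}(g,g)$ has margin at least $\alpha$.*

*Proof.* Consider $\operatorname{Re}s\ge-\alpha$. Outside a large disc, $\operatorname{Re}g\ge1/2$, so $\operatorname{Re}F>0$ for large $\Lambda$ by Lemma 2.3(3). Inside the disc, $|g|$ is bounded below and $Ms+P_b(s)$ is bounded. Thus the diagonal entries of $F$ have no zeros when $\Lambda$ is large. Since the residues of $G$ are invertible, Lemma 2.4 applies. ∎

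The next lemma uses the classical Hermite–Biehler construction. We displace the zeros of a polynomial so as to cancel the logarithmic phase drift behind Lemma 3.2.

**Lemma 4.3.** *Fix $0<\alpha<\hat\alpha$. For every $q$ there is a function of the form (4.1) with $c=1$ and no zeros in $\operatorname{Re}s\ge-\alpha$. It has $2q+\frac{2\hat\alpha}\pi\log q+O(1)$ poles, including $ik$ for all integers $|k|\le q$.*

*Proof.* Let $Q=q+L$, where the large integer $L$ will be chosen at the end. Until then, all constants depend only on $\alpha$ and $\hat\alpha$.

*Step 1: the zeros.* Put

$$
f(t)=\arctan(t/\hat\alpha),\qquad \Phi(t)=\lim_{l\to\infty}\sum_{|j|\le l}f(t-j).
$$

The function $\Phi$ is odd, $\Phi(t+1)=\Phi(t)+\pi$, and $\Phi'$ is continuous, positive and periodic. For $|x|\le Q-1$ define

$$
b(x)=\hat\alpha\log\frac{Q+x}{Q-x},\qquad\sigma(x)=\Phi^{-1}(b(x)),\qquad v(x)=x+\sigma(x).
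$$

Then $\sigma$ is odd, $\sigma=b/\pi+O(1)$, and

$$
0<\sigma'(x)\lesssim\frac1{Q-|x|},\qquad|\sigma(x)-\sigma(x')|\lesssim\log(1+|x-x'|).\tag{4.2}
$$

Let

$$
J=\lfloor v(Q-1)\rfloor=Q+\frac{\hat\alpha}\pi\log Q+O(1),\qquad x_j=v^{-1}(j)\quad(|j|\le J).
$$

The gaps between consecutive $x_j$ lie between a positive constant and $1$, and $x_J\ge Q-2$. Define

$$
p(s)=\prod_{|j|\le J}(s+\hat\alpha-ix_j),\qquad g(s)=\frac{2p(s)}{p(s)-p(-s)},\qquad\theta(\omega)=\sum_{|j|\le J}f(\omega-x_j).
$$

The polynomial $p$ is real and has odd degree, and $g(i\omega)=1-i\cot\theta(\omega)$. Hence

$$
g(s)=1+\sum_{|k|\le J}\frac{b_k}{s-it_k},\qquad\theta(t_k)=\pi k,\qquad b_k=\frac1{\theta'(t_k)}>0 .
$$

All zeros of $g$ have real part $-\hat\alpha$.

*Step 2: the poles.* Let $|k|\le q$ be an integer, $d=Q-|k|\ge L$ and $t=v(k)$. The two summands in

$$
t-j=(k-x_j)+(\sigma(k)-\sigma(x_j))
$$

have the same sign. Therefore

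$$
\Big|\theta(k)-\sum_{|j|\le J}f(t-j)\Big|\le\sum_{|j|\le J}\frac{\hat\alpha\,|\sigma(k)-\sigma(x_j)|}{\hat\alpha^2+(k-x_j)^2}\lesssim\frac{\log d}d .
$$

Here we used the first estimate in (4.2) for $|k-x_j|\le d/2$, and the second otherwise.

Also by (4.2), $J\mp t=Q\mp k+O(\log(Q\mp k))$. Thus

$$
\begin{aligned}
\Phi(t)-\sum_{|j|\le J}f(t-j)&=\sum_{j>J}\Big(\arctan\frac{\hat\alpha}{j-t}-\arctan\frac{\hat\alpha}{j+t}\Big)\\
&=\hat\alpha\log\frac{J+t}{J-t}+O\Big(\frac1d\Big)=b(k)+O\Big(\frac{\log d}d\Big).
\end{aligned}
$$

Since $\Phi(t)=\pi k+b(k)$, we get $\theta(k)=\pi k+O(L^{-1}\log L)$. As $\theta'\gtrsim1$ on $[-Q,Q]$, it follows that

$$
|t_k-k|\lesssim\frac{\log L}L,\qquad b_k\lesssim1\qquad(|k|\le q).\tag{4.3}
$$

*Step 3: correction of the poles.* Obtain $\tilde g$ from $g$ by replacing $t_k$ with $k$ for $|k|\le q$, keeping the residues. On the line $s=-\alpha+i\omega$, (4.3) gives $|\tilde g-g|\lesssim L^{-1}\log L$. On the same line,

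$$
\Big|\frac{p(-s)}{p(s)}\Big|^2=\prod_j\Big(1+\frac{4\alpha\hat\alpha}{(\hat\alpha-\alpha)^2+(\omega-x_j)^2}\Big)\lesssim1,
$$

so $|g|\gtrsim1$. Choose $L$, independently of $q$, such that $|\tilde g-g|<|g|$ on this line.

Both functions tend to $1$ at infinity. By Rouché's theorem, the number of zeros minus the number of poles in $\operatorname{Re}s>-\alpha$ is $-(2J+1)$ for both. Since $\tilde g$ has at most $2J+1$ poles, it has exactly that many and has no zeros there. ∎

*Proof of Theorem 4.1.* For (a), apply Lemmas 4.2 and 2.2 to

$$
g(s)=\prod_{|k|\le q}\frac{s+\beta-ik}{s-ik}.
$$

For (b), apply them to the function from Lemma 4.3. Since $\hat\alpha>\alpha$ is arbitrary, Theorem 3.1(a) then gives (1.3). ∎

### 4.2. Controllers with a Fixed Number of Additional Frequencies

**Theorem 4.4.** *For every fixed $n\ge0$, $\ \liminf_{q\to\infty}\alpha_n(q)\log q\ge(n+1)\pi h$. Consequently (1.4) holds.*

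This construction uses the inertia of the hub, so the feedthrough is only of order $q$. We choose each gain to compensate for the reactance produced by all the other oscillators.

Fix $\Lambda>1$ and put $c=q/\Lambda$. Consider one channel. Let $m_*\in\{m,I_m\}$ be its inertia, and let $P_*,G_*,F_*$ be the corresponding diagonal entries of $P_b,G,F$. Set

$$
\tau=m_*\Lambda,\qquad\theta_*=\arctan\tau,\qquad\hat\alpha=\frac{2(n+1)\theta_*}{\log(q+1)},\qquad D_j=(q+1)^{1-j/(n+1)}\quad(0\le j\le n+1).
$$

Define $\theta(1)=-\theta_*$ and

$$
\theta(d)=\theta_*-\hat\alpha\log(D_j/d)\quad(D_{j+1}<d\le D_j),\qquad f(d)=1+\tan^2\theta(d).
$$

At its jumps, $\theta$ changes between $\theta_*$ and $-\theta_*$. Thus $f$ is continuous and bounded on $[1,q+1]$, and it is Lipschitz in $\log d$ with constant $O(\hat\alpha)$.

Let $d_k=q+1-|k|$ and $\mathcal B=\{k\in\mathbb Z:|k|\le q,\ \eta(k)\le L\}$. With constants $L$ and $\Gamma$ to be fixed below, put

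$$
b_k=\hat\alpha\big(f(d_k)+\Gamma\,\mathbf 1_{\mathcal B}(k)\big),\qquad t_j=q+D_j,
$$

$$
\frac{G_*(s)}c=1+\sum_{|k|\le q}\frac{b_k}{s-ik}+\sum_{j=1}^n2\tau D_j\Big(\frac1{s-it_j}+\frac1{s+it_j}\Big).\tag{4.4}
$$

The two channels have the same feedthrough and the same poles. They form a resonant controller of order $4q+2+4n$. Below, all $o(1)$ terms are uniform in $k$ and $s$ as $q\to\infty$.

**Lemma 4.5.** *For $0\le k\le q$, the numbers*

$$
X_k=\frac{\tau k}q-\hat\alpha\sum_{|l|\le q,\ l\ne k}\frac{f(d_l)}{k-l}+\sum_{j=1}^n\frac{2\tau D_j}{D_j+d_k}
$$

*satisfy $1+X_k^2\le f(d_k)+o(1)$.*

*Proof.* Write $d=d_k$. In the first sum, pair the indices $l=k\pm t$ for $1\le t<d$. The difference $f(d_{k-t})-f(d_{k+t})$ is $O(t/d)$ for $t\le d/2$, and $O(1)$ otherwise. These pairs contribute $O(\hat\alpha)$ to $X_k$.

The remaining indices are $l=k-t$ with $d\le t\le k+q$. Those with $t>q/2$ also contribute $O(\hat\alpha)$. For $d\le t\le q/2$ we have $d_l=d+t\in[t,2t]$, so $f(d_l)=f(t)+O(\hat\alpha)$. Since $\hat\alpha\log q=O(1)$,

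$$
\hat\alpha\sum_{l\ne k}\frac{f(d_l)}{k-l}=\hat\alpha\int_d^{q+1}f(x)\,\frac{dx}x+o(1)=2\tau j+\tau-\tan\theta(d)+o(1).
$$

Here $j$ is determined by $D_{j+1}<d\le D_j$, with $j=n$ if $d=1$. Because consecutive ratios $D_{l+1}/D_l$ tend to zero, it follows that

$$
X_k=\tan\theta(d)-e_1+e_2+o(1),
$$

where

$$
e_1=\begin{cases}\tau d/D_0,&j=0,\\2\tau d/(D_j+d),&j\ge1,\end{cases}\qquad 
e_2=\begin{cases}2\tau D_{j+1}/(D_{j+1}+d),&j<n,\\0,&j=n.\end{cases}
$$

Both $e_1$ and $e_2$ lie in $[0,\tau]$. There are three cases.

- If $D_{j+1}\log q\le d\le D_j/\log q$, then $e_1,e_2=o(1)$.
- If $d>D_j/\log q$, then $e_2=o(1)$ and $\tan\theta(d)=\tau+o(1)$.
- If $d<D_{j+1}\log q$, then $e_1=o(1)$ and $\tan\theta(d)=-\tau+o(1)$.

In each case $|X_k|\le|\tan\theta(d)|+o(1)$. ∎

*Proof of Theorem 4.4.* Fix $\varepsilon\in(0,1)$. We show that, for large $q$, $F_*$ has no zeros in $\operatorname{Re}s>-(1-\varepsilon)\hat\alpha$. By passivity and symmetry, it suffices to consider $-\hat\alpha\le\operatorname{Re}s\le0$ and $\operatorname{Im}s\ge0$.

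*Case 1: $|\operatorname{Im}s-k|\le1/2$ for some integer $0\le k\le q$.* Replacing $s$ by $ik$ in $\sum_{l\ne k}b_l/(s-il)$ changes this sum by $O(\hat\alpha)$. By (2.1), the part of the sum containing $\Gamma$ is also $O(\hat\alpha)$. For $1\le j\le n$ we have $D_j\to\infty$ and $D_j/q\to0$. Hence

$$
\frac{F_*(s)}c=\frac{b_k}{s-ik}+W,\qquad W=1+iX_k+\frac{P_*(s)}c+o(1).
$$

At a zero of $F_*$ we therefore have $-\operatorname{Re}s=b_k\operatorname{Re}(1/W)$.

For large $q$, Lemmas 2.3 and 4.5 give $\operatorname{Re}W\ge1/2$ and $|W|\le C_1$, where $C_1$ is independent of $L$ and $\Gamma$. Fix $\Gamma=2C_1^2$. Then $b_k\operatorname{Re}(1/W)\ge\hat\alpha$ for $k\in\mathcal B$.

For $k\notin\mathcal B$, Lemma 2.3(1) gives $|P_*(s)|/c\lesssim1/L$. By Lemma 4.5,

$$
b_k\operatorname{Re}\frac1W=\hat\alpha\Big(\frac{f(d_k)}{1+X_k^2}+O(1/L)+o(1)\Big)\ge(1-\varepsilon)\hat\alpha
$$

if first $L$ and then $q$ are chosen large enough.

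*Case 2: $\operatorname{Im}s>q+1/2$.* Suppose that $|s-it_j|^2\ge D_j$ for all $1\le j\le n$. Then both sums in (4.4) have real part $O(\hat\alpha)$. Lemma 2.3(3) gives $\operatorname{Re}F_*(s)/c\ge1-o(1)$.

Suppose instead that $|s-it_j|^2<D_j$ for some $j$. The corresponding term in (4.4) has modulus at least $2\tau\sqrt{D_j}$, which tends to infinity. The rest of $F_*(s)/c$ is bounded, by Lemma 2.3(1), the separation of the $D_j$, and $\hat\alpha\log q=O(1)$. Thus there are no zeros in Case 2.

Applying this argument to both channels gives, for large $q$,

$$
\alpha_n(q)\ge(1-\varepsilon)\,\frac{2(n+1)\arctan(\Lambda\min\{m,I_m\})}{\log(q+1)} .
$$

Let $q\to\infty$, and then let $\varepsilon\to0$ and $\Lambda\to\infty$. Together with Theorem 3.1(b), this proves (1.4). ∎

## 5. Conclusion

For signals with $q$ consecutive harmonics, we determined the leading asymptotics of the number of additional states that a passive controller needs for a fixed margin below $\beta$. We also determined the best margin of resonant controllers with a fixed number of additional frequencies. Retuning the gains of the controller in [3], without increasing its order, improves its margin from $O(q^{-1/2})$ to $(\pi h+o(1))/\log q$.

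The exact constant in (1.4) is proved for resonant controllers. For arbitrary passive controllers with a bounded number of additional states, Theorem 3.1(a) shows that the order $1/\log q$ is still optimal. All results concern the exponential decay rate, and we have not optimized the size of the transients.
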